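# A scaling law for the uniform generalization gap in multi-photon unitary learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-photon Fock states reduce the number of training states needed to learn an $m$-mode interferometer by a factor of about the photon number $n$. Here, we determine how much more arbitrary pure $n$-photon states can offer, for $2\le n\le m/2$ and without ancillary modes. We study the largest difference $\Delta$ between the training and test infidelities over all circuits, for test ensembles invariant under linear optics. Let $D=\binom{m+n-1}{n}$ and let $L$ be the number of distinct training states. We first construct an entangled input whose random encodings achieve $\Delta=O(n^2m/\sqrt{DL})$. For $n\ge3$ and sufficiently large $m/n$, matching one such state takes $\Omega(\sqrt D/n^3)$ Fock states, an exponential separation in $n$. We then prove lower bounds for every training set. Up to factors $e^{O(n)}$ in both the rates and the ranges, the optimal gap is $m/\sqrt{DL}$ for $L$ below $D$, and $m/(D\sqrt L)$ for $L$ between $D$ and $D^2$. At fixed photon number the bounds agree up to constants.

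## Introduction

A basic question in photonic quantum machine learning (QML) is how photons can be traded for training data. Wang et al. [1] approached it through the rank of the data quantum Fisher information matrix [2]. For Fock inputs, they found that this learning capacity grows polynomially with $n$ and saturates at about $m/n$ training states. They also suggested an extension to entangled inputs. Later studies have examined the expressivity [3] and trainability [4] of photonic models.

Since the capacity never exceeds $m^2-1$, it cannot compare two datasets that both saturate it. A finer measure is how accurately the training loss predicts the test loss. Covering arguments of the kind in Ref. [5] bound this error by about $m/\sqrt L$, with no gain from additional photons. Moment-based comparisons of ensembles [6] treat arbitrary unitaries and do not exploit the structure of linear optics. Entanglement with a reference system is known to save data [7,8], but it requires modes that bypass the circuit.

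In this study, we determine the best prediction error, uniform over circuits, that $L$ pure $n$-photon states can achieve without a reference system. The result is sharp up to factors $e^{O(n)}$ and assumes a test ensemble invariant under linear optics. Specifically, (1) with a suitable entangled input, each added photon is worth a factor of order $m/n$ in training data; (2) Fock inputs cannot reproduce this rate; (3) no training set improves on it until its size approaches the dimension of the $n$-photon space, where a second scaling regime begins.

## Generalization in multi-photon unitary learning

The $n$-photon space $\mathcal H$ is the symmetric subspace of $(\mathbb C^m)^{\otimes n}$. For $n\le m$, its dimension $D$ satisfies

$$(m/n)^n\le D\le(2em/n)^n. \tag{1}$$

An interferometer $W\in\mathrm U(m)$ acts on $\mathcal H$ as $\hat W=W^{\otimes n}$. Given a target $V$ and a model $U(\boldsymbol\theta)$, we set $W=V^\dagger U(\boldsymbol\theta)$. The training loss of Ref. [1] and the corresponding test loss are

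$$C_{\rm train}(W)=1-\frac1L\sum_{\ell=1}^L|\langle\phi_\ell|\hat W|\phi_\ell\rangle|^2,\qquad C_{\rm test}(W)=1-\mathbb E_\psi|\langle\psi|\hat W|\psi\rangle|^2 .$$

All states are unit vectors in $\mathcal H$. We call the test ensemble *invariant* if $\psi$ and $\hat S\psi$ have the same distribution for every $S\in\mathrm U(m)$. Examples are Haar-random encodings of any fixed input, and the uniform distribution on $\mathcal H$.

Our figure of merit is the *uniform generalization gap*

$$\Delta=\max_{W\in\mathrm U(m)}|C_{\rm train}(W)-C_{\rm test}(W)|.$$

It controls the test loss at every stage of training. For any ansatz, including one that cannot express $V$, a minimizer of the training loss has test loss within $2\Delta$ of the best available.

Throughout, $c\in(0,1)$ is a sufficiently small absolute constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. All proofs are given in Methods. We begin with the Fock inputs $|\bar n\rangle$ of Ref. [1].

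**Theorem 1.** *Let $1\le n\le m/2$ and $L\le c^nD$. If $|\phi_\ell\rangle=\hat S_\ell|\bar n\rangle$ for arbitrary encodings $S_\ell$, then for every invariant test ensemble*

$$\Delta\ge\frac18\min\Big\{1,\frac{m}{nL}\Big\}.$$

## Learning unitaries with entangled multi-photon states

We now keep the linear optical encoding and change only the input. Consider

$$|\phi\rangle=\frac1{\sqrt D}\sum_\nu s_\nu|\nu\rangle,\qquad s_\nu=\pm1, \tag{2}$$

where $\nu$ runs over all $n$-photon occupation patterns. Define $\chi(W)=\operatorname{tr}\hat W/D$ and $C_0(W)=1-|\chi(W)|^2$.

**Theorem 2.** *For $2\le n\le m$ there are signs $s_\nu$, computable in $\mathrm{poly}(m)$ time from $\mathrm{poly}(m)$ stored bits, with the following properties.*

*(a) Let the training and test states be independent Haar-random encodings $\hat S|\phi\rangle$. For each $L\ge1$, with probability at least $1-e^{-m^2}$,*

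$$\Delta=O\Big(\frac{n^2m}{\sqrt{DL}}\Big).$$

*(b) There is $\eta=O(n^3m/\sqrt D)$ such that, for every encoding $S$ and every $W$, the loss on the single state $\hat S|\phi\rangle$ lies between $(1-\eta)C_0(W)$ and $(1+\eta)C_0(W)$. Moreover, $C_0(W)\ge\frac14(1-|\operatorname{tr}W/m|^2)$.*

For three photons and large $m$, part (b) says that one training state gives

$$C_{\rm train}(W)=\big(1\pm O(m^{-1/2})\big)\,C_{\rm test}(W)\quad\text{for all }W.$$

In particular, the training loss vanishes only when $U(\boldsymbol\theta)=V$ up to a global phase.

More generally, let $n\ge3$ and let $m/n$ exceed a sufficiently large constant. By Eq. (1), the bound in part (a) is below $1/8$ at $L=1$, and $c^nD\ge\sqrt D$. Theorem 1 then shows that Fock inputs need $\Omega(\sqrt D/n^3)$ training states to reach the same gap. For $n$ proportional to $m$, this number is exponential in $m$.

The construction builds on known properties of random states. Generic multipartite states lack local symmetries [9], and Haar-random tripartite states lack approximate ones [10]. Weak correlations of random tripartite states with product observables also underlie the Bell inequalities of Ref. [11]. Binary phases with limited independence were used in Ref. [12]. Theorem 2 adds the quantitative rates for bosons and for encodings of one fixed input.

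## Limits for arbitrary multi-photon states

One might hope that carefully designed states outperform random ones. Our main result limits any such improvement.

**Theorem 3.** *Let $2\le n\le m/2$. For every set of $L$ pure $n$-photon training states and every invariant test ensemble,*

$$\Delta\ge c^n\frac{m}{\sqrt{DL}}\quad\text{if }L\le c^nD,\qquad\qquad \Delta\ge c^n\frac{m}{D\sqrt L}\quad\text{if }L\le c^nD^2 .$$

The first bound matches Theorem 2(a). Together with Theorem 1, it also shows that three is the smallest photon number for which a bounded training set can have $\Delta\to0$ as $m\to\infty$. The second bound is attained by complete bases.

**Theorem 4.** *Let $2\le n\le m$. Take the training set to be the union of $L/D$ independent Haar-random orthonormal bases of $\mathcal H$, and the test ensemble to be uniform on $\mathcal H$. With probability at least $1-e^{-m^2}$, we have $\Delta=O\big(nm/(D\sqrt L)\big)$.*

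Let $L^*(\varepsilon)$ be the smallest size of a training set that has $\Delta\le\varepsilon$ for some invariant test ensemble. For $2\le n\le m/2$, Theorems 2–4 give

$$L^*(\varepsilon)=e^{\pm O(n)}\times\begin{cases}1,& m/D^{1/2}\le\varepsilon,\\ m^2/(D\varepsilon^2),& m/D\le\varepsilon\le m/D^{1/2},\\ D,& m/D^{3/2}\le\varepsilon\le m/D,\\ m^2/(D^2\varepsilon^2),& m/D^2\le\varepsilon\le m/D^{3/2}.\end{cases} \tag{3}$$

On the plateau in the third line, the gap falls by a factor $\sqrt D$ while the dataset size stays of order $D$.

Theorem 3 follows from a statement that does not involve optics. For an operator $F$ on $(\mathbb C^d)^{\otimes k}$, define

$$\|F\|_\times=\max_{W_1,\dots,W_k\in\mathrm U(d)}|\operatorname{tr}[F(W_1\otimes\cdots\otimes W_k)]|.$$

**Theorem 5.** *Let $k\ge2$ and $K=8(k+1)^2$. Every density matrix $\sigma$ on $(\mathbb C^d)^{\otimes k}$ of rank at most $L<d^k/(K(k+1))$ satisfies*

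$$\|\sigma-I/d^k\|_\times\ge7^{-k}K^{-3/2}\,\frac{d^{1-k/2}}{\sqrt L}.$$

A second-moment estimate, in the spirit of the bounds for local measurements in Ref. [13], gives only $d^{(1-k)/2}/\sqrt L$. We recover the missing factor $\sqrt d$ from the positivity of $\sigma$, by locating a party whose addition makes the spectrum of the marginal less flat.

## Discussion

We have shown that the polynomial multi-photon advantage of Ref. [1] becomes exponential for entangled inputs, when generalization is measured by the uniform gap. Equation (3) describes how far this advantage extends.

The scope of these results is limited in three ways. First, $L$ counts distinct training states, as in Ref. [1]. It does not count the measurements needed to estimate the loss or the steps needed to minimize it. Second, the lower bounds concern all circuits at once, so they do not prevent a smaller dataset from identifying $V$ at exactly zero training loss. Third, the input (2) is more demanding than a Fock state. A universal quantum computer can prepare it efficiently, by building the uniform superposition mode by mode and then computing the signs, but we give no scheme for present photonic sources.

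Natural next steps are to find such a scheme, to include photon loss, and to decide whether the factors $e^{O(n)}$ in Eq. (3) can be made polynomial.

## Methods

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

### Product correlations of low-rank states

Let $t\ge2$ and $J=\{2,\dots,t\}$. Expand an operator on $(\mathbb C^d)^{\otimes t}$ as

$$G=\sum_aG_a\otimes e_{a_2}\otimes\cdots\otimes e_{a_t},$$

where the $e_{a_j}$ are matrix units. For $T\subseteq J$ and $T'=J\setminus T$, let $G_{[T]}$ be the block matrix with block $G_a$ in row $a_T$ and column $a_{T'}$. Put $N(G)=\max_T\|G_{[T]}\|$.

The first lemma is a form of the iterated noncommutative Khintchine inequality [14,15]. We prove the version we need by the truncation method of Refs. [15,16].

**Lemma 1.** $|\operatorname{tr}F^\dagger G|\le7^t\,d^{(t-1)/2}\,\|F\|_\times\,N(G)$.

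*Proof.* Let $g^{(j)}$, $j\in J$, be independent $d\times d$ matrices of independent standard complex Gaussians, so that $\mathbb E\|g^{(j)}\|\le\sqrt{8d}$. Set $g_a=\prod_jg^{(j)}_{a_j}$ and $Z_G=\sum_ag_aG_a$. Then $\operatorname{tr}F^\dagger G=\mathbb E\operatorname{tr}Z_F^\dagger Z_G$. Every contraction is a convex combination of unitaries, so

$$\mathbb E\|Z_F\|_1\le\|F\|_\times\prod_j\mathbb E\|g^{(j)}\|\le(8d)^{(t-1)/2}\|F\|_\times .$$

Suppose $N(G)\le1$, and clip the singular values of $Z=Z_G$ at $\tau=2\cdot6^{(t-1)/2}$. This gives $Z=Z'+Z''$ with $\|Z'\|\le\tau$ and $Z''Z''^\dagger\le(ZZ^\dagger)^2/\tau^2$. Define $G''$ by $G''_a=\mathbb E[\bar g_aZ'']$. We claim that $N(G'')\le1/2$.

Fix $T$ and unit block vectors $\xi,\zeta$. Put $\tilde\xi=\sum g_{a_T}\xi_{a_T}$ and $\tilde\zeta=\sum\bar g_{a_{T'}}\zeta_{a_{T'}}$. Since $\mathbb E\|\tilde\zeta\|^2=1$,

$$|\langle\xi,G''_{[T]}\zeta\rangle|^2=|\mathbb E\langle\tilde\xi,Z''\tilde\zeta\rangle|^2\le\tau^{-2}\,\mathbb E\langle\tilde\xi,ZZ^\dagger ZZ^\dagger\tilde\xi\rangle .$$

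Each $g^{(j)}$ appears here at most three times, as does its conjugate. Wick's formula therefore produces at most $6^{t-1}$ terms.

In one such term, draw each pairing as a wire joining two of the six factors. Regard the wires leaving a factor to the left as its row labels, and the others as its column labels. Each of the four middle factors then acts as some $G_{[T_0]}$ or its adjoint, tensored with the identity on the wires passing over it. The term is thus a matrix element, between unit vectors, of a product of contractions and wire permutations. Its modulus is at most one, which proves the claim.

Now let $M=\max_{N(G)\le1}|\operatorname{tr}F^\dagger G|$. The identity $\operatorname{tr}F^\dagger G=\mathbb E\operatorname{tr}Z_F^\dagger Z'+\operatorname{tr}F^\dagger G''$ gives $M\le\tau\,\mathbb E\|Z_F\|_1+M/2$. Hence $M\le4(48d)^{(t-1)/2}\|F\|_\times$. ∎

**Lemma 2.** *If $G\ge0$, then $\|G_{[T]}\|^2\le\|\operatorname{tr}_{T'}G\|\,\|\operatorname{tr}_TG\|$.*

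*Proof.* For unit block vectors $\xi,\zeta$, define

$$A=\sum|\xi_{a_T}\rangle\otimes e_{a_T}\otimes I_{T'},\qquad B=\sum|\zeta_{a_{T'}}\rangle\otimes I_T\otimes e_{a_{T'}}^\dagger .$$

Then $\langle\xi,G_{[T]}\zeta\rangle=\operatorname{tr}(A^\dagger GB)$. By Cauchy–Schwarz, its squared modulus is at most $\operatorname{tr}(GAA^\dagger)\operatorname{tr}(GBB^\dagger)$. The lemma follows because $AA^\dagger$ is a density matrix tensored with $I_{T'}$, and $BB^\dagger$ is a density matrix tensored with $I_T$. ∎

*Proof of Theorem 5.* Let $\sigma_t$ be the marginal on the first $t$ parties, and let $w_t$ be the sum of its eigenvalues that are at most $Kd^{-t}$. Put $\gamma=1/(k+1)$. We have $w_0=1$ and $w_k\le LKd^{-k}<\gamma$, so some $t\in\{1,\dots,k\}$ satisfies

$$w_{t-1}-w_t\ge\gamma .$$

Fix this $t$, and let $R$ count the eigenvalues of $\sigma_t$ above $Kd^{-t}$. Then

$$1\le R\le d^t/K,\qquad R\le\operatorname{rank}\sigma_t\le Ld^{k-t}.$$

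The operator $F=\sigma_t-I/d^t$ obeys $\|F\|_\times\le\|\sigma-I/d^k\|_\times$. If $t=1$, projecting onto the top $R$ eigenvectors gives $\|F\|_\times=\|F\|_1\ge\gamma-1/K\ge1/K$, which suffices.

Let $t\ge2$. Let $P$ project onto the eigenvectors of $\sigma_{t-1}$ counted in $w_{t-1}$, and set $\tilde\sigma=(P\otimes I)\sigma_t(P\otimes I)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to $w_{t-1}$, and each is at most the corresponding eigenvalue of $\sigma_t$. Hence $\sum_{i\le R}\lambda_i\ge w_{t-1}-w_t\ge\gamma$.

Define $G=\min(\tilde\sigma,1/R)$ by clipping eigenvalues. Then

$$\operatorname{tr}\sigma_tG=\sum_i\lambda_i\min(\lambda_i,1/R)\ge\sum_{i\le R}\frac\gamma{2R}\Big(\lambda_i-\frac\gamma{2R}\Big)\ge\frac{\gamma^2}{4R}=\frac2{KR}.$$

Also $\operatorname{tr}G/d^t\le d^{-t}\le1/(KR)$, so $\operatorname{tr}FG\ge1/(KR)$.

By construction, $0\le G\le I/R$ and $\operatorname{tr}_{\{t\}}G\le P\sigma_{t-1}P\le Kd^{1-t}I$. The bound in Lemma 2 is symmetric in $T$ and $T'$, so in evaluating it we may assume $t\in T$. It is then at most

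$$Kd^{1-t}d^{|T|-1}\cdot\frac{d^{|T'|}}R=\frac K{dR}.$$

Thus $N(G)^2\le K/(dR)$, and Lemma 1 gives $\|F\|_\times\ge7^{-t}K^{-3/2}d^{1-t/2}R^{-1/2}$. Inserting $R\le Ld^{k-t}$ completes the proof. ∎

### Lower bounds on the generalization gap

We first record a consequence of Schur–Weyl duality. Let $m\ge2n$, and suppose that the Haar average $\mathbb E_S\bigotimes_{j=1}^{2n}S^\dagger X_jS$ commutes with permutations of the factors. On the sector with Young diagram $\lambda$, it then acts as the scalar

$$t_\lambda=\frac{\sum_{\pi}\omega_\lambda(\pi)\operatorname{tr}[\pi\,(X_1\otimes\cdots\otimes X_{2n})]}{\prod_{(i,j)\in\lambda}(m+j-i)}. \tag{4}$$

Here $\omega_\lambda$ is the symmetric-group character normalized to $\omega_\lambda(\mathrm{id})=1$, so $|\omega_\lambda|\le1$. The denominator lies between $m!/(m-2n)!$ and $(2m)^{2n}$. For an invariant ensemble, $\mathbb E\langle\psi^{\otimes2}|\bigotimes_jX_j|\psi^{\otimes2}\rangle$ is a convex combination of the $t_\lambda$.

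In this subsection we set $d=\lfloor m/(2n)\rfloor\ge m/(4n)$.

*Proof of Theorem 1.* The first $\min(d,L)$ training states together occupy a mode subspace of dimension at most $nd\le\lfloor m/2\rfloor$. Choose a reflection $W$ whose $+1$ eigenspace contains this subspace and has dimension $\lfloor m/2\rfloor$. Then $1-C_{\rm train}(W)\ge\min(1,d/L)$.

Since $|\operatorname{tr}W|\le1$, we have $|\operatorname{tr}(\pi W^{\otimes2n})|\le m^{e(\pi)}$, where $e(\pi)$ counts the cycles of even length. The exponential generating function of $m^{e(\pi)}$ is $(1-x)^{-1}(1-x^2)^{-(m-1)/2}$. Therefore

$$\sum_\pi m^{e(\pi)}=(2n)!\binom{(m-1)/2+n}{n}\le(2n)!\,D .$$

Equations (4) and (1) now give

$$1-C_{\rm test}(W)\le D\Big/\binom m{2n}\le D\Big(\frac{2n}m\Big)^{2n}\le\frac{(4e)^{2n}}D\le\frac1{2L}.$$

Hence $\Delta\ge\frac12\min(1,d/L)$, which implies the theorem. ∎

*Proof of Theorem 3.* Take $2n$ disjoint blocks of $d$ modes, with projectors $P_1,\dots,P_{2n}$. To each $\psi\in\mathcal H$ associate two vectors in $(\mathbb C^d)^{\otimes n}$,

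$$a=\sqrt{n!}\,(P_1\otimes\cdots\otimes P_n)\psi,\qquad b=\sqrt{n!}\,(P_{n+1}\otimes\cdots\otimes P_{2n})\psi .$$

Given $W_j\in\mathrm U(d)$ and phases $z_j$, let $W$ act on block $j$ as $z_jW_j$ for $j\le n$ and as $z_jW_j^\dagger$ for $j>n$. On the remaining modes it acts as the identity.

The amplitude $\langle\psi|\hat W|\psi\rangle$ is a polynomial of degree at most $n$ in the $z_j$. In its squared modulus, the Fourier mode $z_1\cdots z_n\bar z_{n+1}\cdots\bar z_{2n}$ can therefore arise in only one way. Its coefficient is

$$\langle a\otimes b|W_1\otimes\cdots\otimes W_{2n}|a\otimes b\rangle .$$

Let $\sigma$ be the training average of $|a\otimes b\rangle\langle a\otimes b|$. Both $\sigma$ and its marginal on the first $n$ parties have rank at most $L$. By invariance, the test average commutes with all product unitaries, so it equals $\kappa I/d^{2n}$ with $\kappa=\mathbb E\|a\|^2\|b\|^2$. Every Fourier coefficient of $C_{\rm test}-C_{\rm train}$ has modulus at most $\Delta$, and hence

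$$\|\sigma-\kappa I/d^{2n}\|_\times\le\Delta . \tag{5}$$

To bound $\kappa$, apply Eq. (4) with $X_j=P_j$. Its hypothesis holds because interferometers can permute the blocks. The blocks are orthogonal, so only $\pi=\mathrm{id}$ contributes, and

$$\kappa\ge(n!)^2\Big(\frac d{2m}\Big)^{2n}\ge(8e)^{-2n}.$$

Suppose $\Delta\le\kappa/2$. Equation (5) gives $|\operatorname{tr}\sigma-\kappa|\le\Delta$, so $\sigma/\operatorname{tr}\sigma$ is within $4\Delta/\kappa$ of $I/d^{2n}$ in the norm $\|\cdot\|_\times$. Apply Theorem 5 to this state with $k=2n$, and to its marginal with $k=n$. For both values of $k$,

$$\Delta\ge\frac\kappa4\,7^{-k}K^{-3/2}\frac{d^{1-k/2}}{\sqrt L}\qquad\text{whenever }L<\frac{d^k}{K(k+1)} .$$

This also holds trivially if $\Delta>\kappa/2$. Finally, Eq. (1) gives $D/(8e)^n\le d^n\le D$, and $d\ge m/(4n)$. Both bounds of the theorem follow. ∎

### Construction of the input state

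Fix an even integer $p$ that is a sufficiently large constant multiple of $m^2\ln n$, up to rounding. We use three standard tools.

*Nets.* A volume argument gives a set $\mathcal N\subset\mathrm U(m)$ of size $O(n)^{m^2}\le e^{p/2}$ such that every unitary equals $e^{iH}W_0$ with $W_0\in\mathcal N$ and $\|H\|\le1/(4n)$. Let $h$ be a polynomial of degree at most $2n$ in the entries of $W$ and $\bar W$. The function $x\mapsto h(e^{ixH}W_0)$ has frequencies in $[-\frac12,\frac12]$, so Bernstein's inequality bounds its derivative by $\frac12\max|h|$. Hence

$$\max_{\mathrm U(m)}|h|\le2\max_{\mathcal N}|h| . \tag{6}$$

Likewise, the norm of a Hermitian form or a bilinear map is at most twice its maximum over $\frac14$-nets of the unit spheres. In $\mathbb C^r$, there is such a net with at most $9^{2r}$ points.

*Concentration* [17]. If a real function $h$ on $\mathrm U(r)^L$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then under the Haar measure

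$$\Pr(|h-\mathbb Eh|>u)\le2e^{-cru^2/\Lambda^2}. \tag{7}$$

*Quadratic forms.* For a vector $s$ of independent uniform signs, let $Q_A=\langle s|A|s\rangle-\operatorname{tr}A$. The Hanson–Wright inequality [18] gives $(\mathbb E|Q_A|^q)^{1/q}=O(\sqrt q\|A\|_2+q\|A\|)$ for $q\ge2$. For at most $e^q$ matrices with $\|A\|\le1$ and $\|A\|_2\le v$, it follows that

$$\mathbb E\max_A|Q_A|=O(v\sqrt q+q). \tag{8}$$

For even $q$, this uses only $2q$-wise independence. For fully independent signs we also have the decoupling inequality $\mathbb E\max_A|Q_A|\le4\,\mathbb E\max_A|\langle s'|A|s\rangle|$, where $s'$ is an independent copy of $s$ [19].

Let $\Pi$ project onto $\mathcal H$. Put $F=|\phi\rangle\langle\phi|-\Pi/D$, and let $F_1$ be its one-photon marginal.

**Lemma 3.** *There are signs in Eq. (2), computable as stated in Theorem 2, and $\beta=O(\ln n/\sqrt D)$, such that $\|F_1\|\le\beta$ and*

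$$|\operatorname{tr}[F(X\otimes Y\otimes W^{\otimes j}\otimes I^{\otimes(n-2-j)})]|\le\beta\|X\|_2\|Y\|_2 \tag{9}$$

*for all matrices $X,Y$, all unitaries $W$ and all $0\le j\le n-2$.*

*Proof.* For $n\le3$, take independent signs and store all $D\le m^3$ of them. For $n\ge4$, take $2p$-wise independent signs. These are obtained by identifying $\nu$ with an element of a binary field of $\mathrm{poly}(m)$ bits, evaluating a random polynomial of degree below $2p$, and keeping one output bit. It suffices to prove both bounds in expectation. Note that $\operatorname{tr}FB=Q_A/D$ for $A=\Pi B\Pi$.

For a unit vector $u$, the matrix $A=\Pi(|u\rangle\langle u|\otimes I)\Pi$ has $\|A\|_2^2\le\operatorname{tr}A=D/m$. A net and Eq. (8) with $q=O(m)$ give

$$\mathbb E\|F_1\|=O(D^{-1/2}+m/D)=O(D^{-1/2}).$$

For Eq. (9), normalize $\|X\|_2=\|Y\|_2=1$. At the cost of a factor four, we may restrict $X,Y,W$ to nets. This leaves at most $e^p$ matrices $A=\Pi(X\otimes Y\otimes W^{\otimes j}\otimes I)\Pi$, all with $\|A\|\le1$. We distinguish three cases.

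*Case $n\ge4$.* The two-photon marginal of $\Pi/D$ is $(I+\mathrm{SWAP})/(m(m+1))$. Therefore

$$\|A\|_2^2\le\operatorname{tr}[\Pi(X^\dagger X\otimes Y^\dagger Y\otimes I)]\le2D/m^2 .$$

Since $D\ge m^4/24$, Eq. (8) gives

$$\frac1D\,\mathbb E\max_A|Q_A|=O\Big(\frac{\sqrt p}{m\sqrt D}+\frac pD\Big)=O\Big(\frac{\ln n}{\sqrt D}\Big).$$

*Case $n=3$.* Let $\mu=\max\|(\langle u|\otimes\langle v|\otimes I)s\|^2$, taken over unit vectors $u,v$. Diagonalizing $X^\dagger X$ and $Y^\dagger Y$ shows that $\|As\|^2\le\mu$. Each quadratic form in the definition of $\mu$ has a matrix $A'$ with $0\le A'\le I$ and $\operatorname{tr}A'\le m$. Nets and Eq. (8) with $q=O(m)$ thus give $\mathbb E\mu=O(m)$. Decoupling, followed by Hoeffding's inequality in $s'$, yields

$$\mathbb E\max_A|Q_A|=O(\sqrt{p\,\mathbb E\mu})=O(m^{3/2})=O(\sqrt D).$$

*Case $n=2$.* Regard $\phi$ as a symmetric $m\times m$ matrix $\Phi$. Then

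$$|\langle\phi|X\otimes Y|\phi\rangle|=|\operatorname{tr}(\Phi^\dagger X\Phi Y^{\mathsf T})|\le\|\Phi\|^2\le1/m+\|F_1\| .$$

The contribution of $\Pi/D$ is $|\operatorname{tr}X\operatorname{tr}Y+\operatorname{tr}XY|/(m(m+1))\le1/m$. Since $1/m\le D^{-1/2}$, the bound follows. ∎

### Upper bounds on the generalization gap

Write $\langle\phi|\hat W|\phi\rangle=\chi(W)+\delta(W)$, where $\delta(W)=\operatorname{tr}[FW^{\otimes n}]$. The operator $F$ is unchanged by permutations of the photons.

*Proof of Theorem 2(a).* Along $e^{ixH}W$, the derivative of $\delta$ at $x=0$ is $n\operatorname{tr}[F(iHW\otimes W^{\otimes(n-1)})]$. By Eq. (9) with $Y=W$, its modulus is at most $n\beta\sqrt m\,\|H\|_2$. So $\delta$ is $O(n\beta\sqrt m)$-Lipschitz.

For fixed $W$, the fidelity of $\hat S|\phi\rangle$ is $|\chi(W)+\delta(S^\dagger WS)|^2$. As a function of $(S_1,\dots,S_L)$, the loss $C_{\rm train}(W)$ is therefore $O(n\beta\sqrt{m/L})$-Lipschitz, and its mean is $C_{\rm test}(W)$. Apply Eq. (7), a union bound over $\mathcal N$, and Eq. (6). With probability at least $1-e^{-m^2}$,

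$$\Delta=O\big(n\beta\sqrt{p/L}\big)=O\big(n^2m/\sqrt{DL}\big).\qquad∎$$

*Proof of Theorem 2(b).* We first bound $C_0$ from below. If $z_1,\dots,z_m$ are the eigenvalues of $W$, then $C_0$ is the variance of $z^\nu=\prod_iz_i^{\nu_i}$ for a uniform pattern $\nu$. Such a pattern can be drawn by taking a uniform $(n-1)$-photon pattern $\nu'$ and adding a photon to mode $i$ with probability $(\nu_i'+1)/(m+n-1)\ge1/(2m)$. Conditioning on $\nu'$ gives

$$C_0\ge\frac1{(2m)^2}\cdot\frac12\sum_{i,j}|z_i-z_j|^2=\frac14\big(1-|\operatorname{tr}W/m|^2\big).$$

Since $C_0$ is invariant under conjugation, we may take $S=I$. We may also choose the global phase so that $\operatorname{tr}W\ge0$. Then $X=W-I$ satisfies $\|X\|_2^2=2(m-\operatorname{tr}W)\le8mC_0$.

Telescoping $W^{\otimes n}-I$ once, and then again, gives

$$\delta=\sum_{j=0}^{n-1}\operatorname{tr}[F(X\otimes W^{\otimes j}\otimes I)]=n\operatorname{tr}F_1X+\sum_{0\le i<j<n}\operatorname{tr}[F(X\otimes X\otimes W^{\otimes i}\otimes I)].$$

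By Lemma 3, the first expression gives $|\delta|\le n\beta\sqrt m\|X\|_2$. The second, together with $X+X^\dagger=-X^\dagger X$, gives $2|\operatorname{Re}\delta|\le n^2\beta\|X\|_2^2$. Telescoping with $\Pi/D$ in place of $F$ and using Cauchy–Schwarz gives $|\chi-1|\le n\|X\|_2/\sqrt m$. Altogether,

$$\big||\chi+\delta|^2-|\chi|^2\big|\le2|\operatorname{Re}\delta|+2|\chi-1||\delta|+|\delta|^2\le8(3+\beta m)\,n^2\beta m\,C_0 .$$

As $D\ge m^2/2$, we have $\beta m=O(\ln n)$. The prefactor of $C_0$ is therefore $O(n^3m/\sqrt D)$. ∎

*Proof of Theorem 4.* Fix $W$ and put $A=\hat W-\chi I$. Then $\operatorname{tr}A=0$, $\|A\|\le2$ and $\|A\|_2^2\le D$. The terms linear in $A$ cancel within each basis, so

$$1-C_{\rm train}=|\chi|^2+Z^2/L,\qquad Z=\Big(\sum_\ell|\langle\phi_\ell|A|\phi_\ell\rangle|^2\Big)^{1/2}.$$

Here $\mathbb E\,C_{\rm train}=C_{\rm test}$ and $\mathbb EZ^2=L\|A\|_2^2/(D(D+1))\le L/D$.

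The function $Z$ is $4$-Lipschitz on $\mathrm U(D)^{L/D}$, so by Eq. (7) its variance is $O(1/D)$. With probability at least $1-e^{-m^2}$, the same equation gives $|Z-(\mathbb EZ^2)^{1/2}|=O(\sqrt{p/D})$ for all $W\in\mathcal N$. Equation (6) then yields

$$\Delta=O\Big(\frac{\sqrt{p/L}+p/L}D\Big)=O\Big(\frac{m\ln n}{D\sqrt L}\Big),$$

where we used $L\ge D\ge m^2/2$. ∎

*Proof of Eq. (3).* Put $x=m^2/(D\varepsilon^2)$. The four cases combine to $\max\{1,\min(x,D),x/D\}$.

For the upper bound, Theorem 2(a) achieves $\Delta\le\varepsilon$ with $L=O(1+n^4x)$, which covers $x\le D$. Theorem 4 achieves it with $L=O(D+n^2x/D)$, which covers $x\ge D$.

Conversely, if $\Delta\le\varepsilon$, the two parts of Theorem 3 give $L\ge c^{2n}\min(x,D)$ and $L\ge c^{2n}\min(x/D,D^2)$. For $\varepsilon\ge m/D^2$, the last minimum equals $x/D$. ∎
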